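# Every Banach Space without a Lipschitz Smooth Bump Carries a Lipschitz Function with No Viscosity Subderivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta$ be a bornology on a real Banach space $X$. We prove that if $X$ has no Lipschitz $\beta$-smooth bump function, then some bounded Lipschitz function on $X$ has no $\beta$-viscosity subderivative at any point. Test functions are locally Lipschitz and need to be smooth only near the point of contact. For $s$-Hölder subderivatives, $0<s\le 1$, the same conclusion holds if $X$ has no equivalent norm with modulus of smoothness of power type $1+s$. Zhu proved that five basic theorems of subdifferential calculus are equivalent when they are imposed on all finite powers of $X$. It follows from our results that they are equivalent on $X$ alone, and that they hold as soon as every bounded Lipschitz function on $X$ has one subderivative.

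**Keywords:** Viscosity subdifferentials, bump functions, fuzzy sum rules, mean value inequalities, extremal principles, proximal subgradients.

**AMS subject classification:** Primary 49J52; Secondary 46B20, 46G05.

## 1 Introduction

The calculus of smooth, or viscosity, subdifferentials is developed in Banach spaces that have a Lipschitz smooth bump function [2, 4, 19]. The bump supplies a smooth variational principle [3, 6], and the rules of calculus are derived from that principle. Zhu [18] showed that five such rules are equivalent: two local fuzzy sum rules, a nonlocal fuzzy sum rule, the multidirectional mean value inequality and the extremal principle. Each rule is there required on every power $X^N$, and the bump appears as a sufficient condition. Ioffe [11] and Lassonde [13] obtained such equivalences for abstract subdifferentials, and Jules and Lassonde [12] added dense subdifferentiability to the list. For the Fréchet subdifferential defined by difference quotients, the rules characterize Asplund spaces [8, 15, 18].

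This leaves three questions about smooth subdifferentials. In which spaces do the rules hold? Are the powers of $X$ needed? Does some weaker calculus survive when the rules fail? We answer all three. Either the space has the expected smoothness and all the rules hold, or it carries a bounded Lipschitz function whose subdifferential is empty everywhere.

The closest earlier result that we know is due to Fabian and Mordukhovich [9], who derived a smooth bump from a smooth variational principle. Such a principle provides a *global* smooth minorant, whereas a subderivative provides one only on a neighborhood whose size we cannot control. If $X$ has a locally uniformly rotund norm, this causes no difficulty: a smooth function touching $\|\cdot\|^2$ from above can be symmetrized and cut off. That argument is not available in general. Even spaces with smooth bumps may have no strictly convex renorming [10]. Our construction uses covering dimension and a transfinite decomposition into convex sets.

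Section 2 contains the results and their consequences, and Section 3 the proofs.

## 2 The Main Result and Its Consequences

### 2.1 The main result

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$. The symbol $\beta$ stands either for a bornology on $X$ or for $H(s)$, where $0<s\le1$.

**Theorem 2.1** *The following conditions are equivalent.*

a. *$X$ is $\beta$-smoothable (Definition 2.3).*

b. *Every bounded Lipschitz function on $X$ has a $\beta$-subderivative at some point.*

c. *Every closed set $S$ with $\emptyset\ne S\ne X$ has a nonzero $\beta$-normal at some point.*

d. *The Lipschitz local fuzzy sum rule holds on $X$.*

e. *The local fuzzy sum rule holds on $X$.*

f. *The nonlocal fuzzy sum rule holds on $X$.*

g. *The multidirectional mean value inequality holds on $X$.*

h. *The extremal principle holds on $X$.*

i. *$X$ is $\beta$-subdifferential compatible, that is, (d)–(h) hold on $X^N$ for every $N$.*

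The new implications are (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (a). We now fix the terminology, which follows [18].

A bornology is an upward directed family of closed bounded symmetric sets that covers $X$ and is stable under scalar multiples. Products carry the product bornology. A function $g$ is *$\beta$-smooth* on an open set if it is differentiable at each point of that set, uniformly over the directions in each member of $\beta$, and $\nabla g$ is continuous for the topology of uniform convergence on the members of $\beta$. Examples are Gâteaux smoothness ($\beta=G$) and Fréchet smoothness ($\beta=F$).

A function is *$H(s)$-smooth* on an open set if it is $C^1$ there and, at each point $x$ of the set,
$$g(x+h)-g(x)-\langle\nabla g(x),h\rangle=O(\|h\|^{1+s})\qquad(h\to0).\tag{1}$$
Our results and proofs are unchanged if one requires instead that $\nabla g$ be locally $s$-Hölder.

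**Definition 2.2** Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and finite at $x$. The set $D_\beta f(x)$ of *$\beta$-subderivatives* consists of the functionals $\nabla g(x)$, where $g$ is Lipschitz and $\beta$-smooth on a neighborhood of $x$ and $f-g$ has a local minimum at $x$. The *$\beta$-normals* to a closed set are the $\beta$-subderivatives of its indicator function.

**Definition 2.3** For a bornology $\beta$, we call $X$ *$\beta$-smoothable* if it has a Lipschitz $\beta$-smooth bump, a bump being a nonzero function with bounded support. We call $X$ *$H(s)$-smoothable* if it has an equivalent norm $|\cdot|$ such that, for some $C$,
$$|x+h|+|x-h|\le 2+C|h|^{1+s}\quad\text{whenever }|x|=1,\ h\in X.$$

For lsc functions $f_1,\dots,f_N$ and a set $U\subset X$, put
$$\Lambda(U)=\lim_{\theta\downarrow0}\ \inf\Big\{\sum_n f_n(y_n):\ y_n\in U,\ \operatorname{diam}(y_1,\dots,y_N)\le\theta\Big\}.$$

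**Definition 2.4** The five rules are the following statements. In each of them $\varepsilon>0$ is arbitrary and the functions are lsc.

*Local fuzzy sum rule.* Suppose that the $f_n$ are finite at $x$ and that $\sum f_n(x)\le\Lambda(x+\eta B)$ for some $\eta>0$. Then there are $x_n$ and $x_n^*\in D_\beta f_n(x_n)$ with
$$\|x_n-x\|<\varepsilon,\qquad |f_n(x_n)-f_n(x)|<\varepsilon,\qquad \Big\|\sum x_n^*\Big\|<\varepsilon .$$

*Lipschitz local fuzzy sum rule.* The same conclusion holds if $\sum f_n$ has a finite local minimum at $x$ and all but one of the $f_n$ are Lipschitz near $x$.

*Nonlocal fuzzy sum rule.* Suppose that the $f_n$ are bounded below and $\Lambda(X)<\infty$. Then there are $x_n$ and $x_n^*\in D_\beta f_n(x_n)$ with
$$\operatorname{diam}(x_1,\dots,x_N)\max\{1,\|x_1^*\|,\dots,\|x_N^*\|\}<\varepsilon,\quad \sum f_n(x_n)<\Lambda(X)+\varepsilon,\quad \Big\|\sum x_n^*\Big\|<\varepsilon .$$

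*Multidirectional mean value inequality.* Let $Y$ be nonempty, closed and convex, and let $[x,Y]$ be the convex hull of $\{x\}\cup Y$. Suppose that $f$ is finite at $x$ and bounded below on $[x,Y]+\eta B$ for some $\eta>0$, and that $r<\lim_{\eta\downarrow0}\inf_{Y+\eta B}f-f(x)$. Then there are $z\in[x,Y]+\varepsilon B$ and $z^*\in D_\beta f(z)$ with
$$r<\langle z^*,y-x\rangle+\varepsilon\|y-x\|\quad(y\in Y),\qquad f(z)<\lim_{\eta\downarrow0}\inf_{[x,Y]+\eta B}f+|r|+\varepsilon .$$

*Extremal principle.* Let $S_1,S_2$ be closed and $x\in S_1\cap S_2$. Suppose that $(S_1-a_k)\cap S_2\cap U=\emptyset$ for a neighborhood $U$ of $x$ and a sequence $a_k\to0$. Then there are $x_i\in S_i\cap(x+\varepsilon B)$ and a unit functional $\xi$ such that $(-1)^i\xi$ is within $\varepsilon$ of a $\beta$-normal to $S_i$ at $x_i$, for $i=1,2$.

Zhu's theorem [18, Theorem 2.1] states that if one of these rules holds on every $X^N$, then all of them do.

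### 2.2 The two constructions

For bornologies, Theorem 2.1 follows from a result in which derivatives play no role. A *test family* is a set $\mathcal K$ of Lipschitz functions on $B$ with two properties:

- it contains the restrictions of all elements of $X^*$;
- if $u\in\mathcal K$ and $\|y\|+|t|\le1$, then $h\mapsto u(y+th)$ belongs to $\mathcal K$.

Let $\mathcal W(\mathcal K)$ consist of the sets
$$W=\{h\in B:\ u_i(h)>u_i(0)-\varepsilon,\ i=1,\dots,m\},\qquad u_i\in\mathcal K,\ \varepsilon>0.\tag{2}$$
These sets contain $0$ and form a filter base. We call $\mathcal K$ *separating* if one of them misses the unit sphere. For a Lipschitz function $\varphi$ on $X$ and $r>0$, define
$$\varphi^+(x,r)=\inf_{W\in\mathcal W(\mathcal K)}\ \sup_{h\in W}\varphi(x+rh).$$

**Theorem 2.5** *If a test family $\mathcal K$ is not separating, then there is a bounded Lipschitz function $\varphi$ on $X$ such that*
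$$\varphi^+(x,r)>\varphi(x)\qquad\text{for all }x\in X,\ r>0.\tag{3}$$

In the Hölder case the example can be built from a convex function. Write $\Delta_h\Phi(x)=\Phi(x+h)+\Phi(x-h)-2\Phi(x)$.

**Theorem 2.6** *If $X$ is not $H(s)$-smoothable, then there is a Lipschitz convex function $\Phi$ on $X$ such that*
$$\limsup_{h\to0}\frac{\Delta_h\Phi(x)}{\|h\|^{1+s}}=\infty\qquad\text{for every }x\in X.$$

Conversely, on an $H(s)$-smoothable space every continuous convex function has points at which this upper limit is finite [3]. For $s=1$, the spaces in which such points are always dense were studied by Fabian [7]. Theorem 2.6 identifies them as the $H(1)$-smoothable spaces.

### 2.3 Consequences

**Corollary 2.7** *Let $\beta$ be $G$, $F$ or $H(s)$. Each property in Theorem 2.1 passes to nonzero closed subspaces and to finite products.*

Indeed, this is clear for property (a).

**Corollary 2.8** *Each of the following is also equivalent to the $\beta$-smoothability of $X$.*

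1. *Every proper lsc function has $\beta$-subderivatives on a dense subset of its domain.*
2. *A Lipschitz function $f$ with $D_\beta f(x)\subset\{0\}$ for all $x$ is constant.*
3. *Every bounded Lipschitz viscosity supersolution of $f+\|\nabla f\|=0$ is nonnegative. Here a supersolution is a function with $f(x)+\|x^*\|\ge0$ whenever $x^*\in D_\beta f(x)$.*

*Proof.* Suppose that $X$ is $\beta$-smoothable. Statement 1 follows from Ekeland's principle and (d). Statement 2 follows from (g) with $Y$ a singleton. Statement 3 follows from (f) with $N=1$.

Otherwise (b) fails for some $f$, and after subtracting a constant we may take $f<0$. This function violates all three statements. ∎

Statement 3 shows that, for the viscosity solutions given by Definition 2.2, the smoothness hypothesis in comparison theorems such as those of [4, 6] is necessary.

**Remark 2.9** The space $c_0$ has a Lipschitz $C^\infty$ bump [1], but it is not reflexive and hence not $H(s)$-smoothable. Thus none of the five rules holds on $c_0$ for Hölder subderivatives. In the Hölder case, the sufficient condition in [18, Theorem 2.9] must therefore be understood with a uniform Hölder bound on the derivative of the bump.

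**Remark 2.10** Theorem 2.5 also applies to other classes of test functions, by the argument of Section 3.5. Suppose that every bounded Lipschitz function on $X$ is touched from below, locally at some point, by a $C^k$ function, where $1\le k<\infty$. Then $X$ has a $C^k$ bump whose first $k$ derivatives are bounded. If the touching functions can be taken to be continuous polynomials, then $X$ has a separating polynomial, namely $\sum_i(u_i-u_i(0))^2$ for suitable $u_i$ in (2).

For bornologies, smoothness of the test function on a whole neighborhood is used in the proof. We make no corresponding claim for bornological subdifferentials defined by difference quotients.

## 3 Proof of Theorem 2.1

Sections 3.1–3.3 prove Theorem 2.5, Section 3.4 proves Theorem 2.6, and Sections 3.5–3.6 complete the equivalence.

Several ingredients are classical. That smooth functions obey a maximum principle in the absence of a bump is an observation found in [1]. Lemma 3.1 adapts Mazur's selection of basic sequences, and Lemma 3.2 is a form of Lebesgue's covering theorem. Section 3.3 combines the exhaustion of a convex set by slices, familiar from dentability, with Montgomery's device [14] for producing discrete families. The iteration in Section 3.4 is related to Pisier's martingale renorming [16].

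We also use Stone's theorem [17] in the following form: every open cover of a metric space has an open refinement that is a countable union of families of pairwise disjoint sets.

### 3.1 Two lemmas

For a subspace $E$, let $B_E=B\cap E$.

**Lemma 3.1** *Let $\mathcal K$ be a test family and let $W\in\mathcal W(\mathcal K)$.*

(i) *There is $W'\in\mathcal W(\mathcal K)$ such that $tW'\subset W$ for all $t\in[0,1]$.*

(ii) *If $\mathcal K$ is not separating, then for every $d$ there is a $d$-dimensional subspace $E$ with $\frac18B_E\subset W$.*

*Proof.* Write $W$ as in (2), and let $L>0$ be a common Lipschitz constant of the $u_i$.

(i) Take a finite $\varepsilon/(2L)$-net $T$ in $[0,1]$. Define $W'$ by the inequalities $u_i(th)>u_i(0)-\varepsilon/2$ for $i\le m$ and $t\in T$.

(ii) Choose $\eta\in(0,1/3)$ with $(1-3\eta)^d\ge1/2$ and $d(1+3L)\eta<\varepsilon$. Put $E_0=\{0\}$ and suppose that the finite-dimensional subspace $E_j$ has been constructed. Choose a finite $\eta$-net $Y$ in $\frac14B_{E_j}$ and a finite $\eta$-net $T$ in $[-\frac12,\frac12]$. Choose also a nonempty finite set $\Gamma\subset B_{X^*}$ with $\max_{\xi\in\Gamma}\langle\xi,y\rangle\ge(1-\eta)\|y\|$ on $E_j$.

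Since $\mathcal K$ is not separating, there is a unit vector $e$ such that
$$u_i(y+te)>u_i(y)-\eta\quad(i\le m,\ y\in Y,\ t\in T),\qquad |\langle\xi,e\rangle|<\eta\quad(\xi\in\Gamma).$$
It follows that
$$u_i(y+te)>u_i(y)-(1+3L)\eta\qquad(y\in\tfrac14B_{E_j},\ |t|\le\tfrac12).\tag{4}$$
Moreover,
$$\|y+te\|\ge(1-3\eta)\|y\|\qquad(y\in E_j,\ t\in\mathbb R).\tag{5}$$
For $|t|\ge2\|y\|$ this follows from the triangle inequality, and otherwise from the choice of $\Gamma$. In particular $e\notin E_j$. Put $E_{j+1}=E_j+\mathbb Re$.

Let $E=E_d$ and $z\in\frac18B_E$. By (5), the partial sums of $z$ in the basis just constructed have norm at most $1/4$. Its coefficients therefore have modulus at most $1/2$. Applying (4) $d$ times gives $z\in W$. ∎

**Lemma 3.2** *Let $\dim E=d$ and $\delta>0$. The ball $\delta B_E$ cannot be covered by $d$ families, each consisting of pairwise disjoint relatively open subsets of diameter at most $\delta/2$.*

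*Proof.* Suppose that it can. Take a finite subcover by nonempty sets $V$, a subordinate partition of unity $(\lambda_V)$, and points $p_V\in V$. The map $P(y)=\sum\lambda_V(y)p_V$ satisfies $\|P(y)-y\|\le\delta/2$. At most $d$ coefficients are nonzero at any point, so the range of $P$ lies in finitely many affine subspaces of dimension less than $d$.

On the other hand, for $z\in\frac\delta2B_E$ the map $y\mapsto z+y-P(y)$ sends $\delta B_E$ into itself. By Brouwer's theorem, $z$ belongs to the range of $P$. Thus the range contains a ball of $E$, a contradiction. ∎

By Lemma 3.1(i), $\varphi^+(x,r)$ is nondecreasing in $r$. It therefore suffices to prove (3), at each $x$, for arbitrarily small $r$.

Call a function $v$ defined on $x+rB$ *$r$-stable at $x$* if, for every $\varepsilon>0$, there is $W\in\mathcal W(\mathcal K)$ such that
$$v(x+rh)>v(x)-\varepsilon\qquad(h\in W).$$
By Lemma 3.1(i), this property persists when $r$ is decreased. It is preserved by finite sums, finite minima, finite-valued suprema, uniform limits and composition with nondecreasing continuous functions. A function is stable at any of its global minimizers. A continuous convex function is $r$-stable at every point for every $r$, because it has subgradients and $X^*\subset\mathcal K$.

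A *stable bump* is a Lipschitz function $b:X\to[0,1]$ with bounded support and $b(0)=1$ that is $r_0$-stable at every point, for some fixed $r_0>0$.

### 3.2 Families with a stable bump

**Proposition 3.3** *If $\mathcal K$ is not separating and has a stable bump, then the conclusion of Theorem 2.5 holds.*

*Proof.* After a dilation, we may assume that the stable bump $b$ vanishes outside $B$. We construct positive 1-Lipschitz functions $\delta_n$ on $X$, starting with $\delta_1=1$.

Given $\delta_n$, apply Stone's theorem to the open balls with centers $y\in X$ and radii $\delta_n(y)/10$. We obtain an open refinement $\bigcup_{j\ge1}\mathcal V_{n,j}$ in which each family $\mathcal V_{n,j}$ is disjoint. Put
$$C_{n,k}=X\setminus\bigcup_{j\le k}\bigcup\mathcal V_{n,j},\qquad b_{n,k}(x)=\sup_{c\in C_{n,k}}b\big(k(x-c)\big),$$
where the supremum over the empty set is $0$.

The function $b_{n,k}$ takes values in $[0,1]$, equals $1$ on $C_{n,k}$, and vanishes at distance greater than $1/k$ from $C_{n,k}$. It is $k\operatorname{Lip}(b)$-Lipschitz and $(r_0/k)$-stable everywhere. For fixed $n$, the closed sets $C_{n,k}$ decrease to the empty set. Hence every point has a neighborhood on which $b_{n,k}=0$ for all large $k$. Consequently
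$$\delta_{n+1}(x)=\min\Big\{\frac{\delta_n(x)}2,\ \inf\Big\{\frac{r_0}{8k}+\|x-y\|:\ k\ge1,\ b_{n,k}(y)>0\Big\}\Big\}$$
is positive and 1-Lipschitz. This completes the induction.

If $m<n$ and $b_{m,k}(x)>0$, then $8\delta_n(x)\le r_0/k$. If $b_{m,k}(x)=0$, then $x$ minimizes $b_{m,k}$. In either case,
$$b_{m,k}\text{ is }8\delta_n(x)\text{-stable at }x\qquad(m<n,\ k\ge1).\tag{6}$$

Next let $m\ge n$, and suppose that $V\in\mathcal V_{m,j}$ meets $x+\delta_n(x)B$. There is $y$ with $V\subset y+\frac1{10}\delta_n(y)B$. Then $\delta_n(y)\le2\delta_n(x)+\frac1{10}\delta_n(y)$, and so
$$\operatorname{diam}V\le\tfrac15\delta_n(y)\le\tfrac49\delta_n(x).\tag{7}$$

Define the bounded Lipschitz function
$$\varphi=\sum_{m,k\ge1}c_{m,k}b_{m,k},\qquad c_{m,k}=2^{-m-k}/k.$$
Fix $x$ and $n$, and put $r=8\delta_n(x)$. Choose $k_0$ with $b_{n,k_0}(x)=0$, and let $\gamma=c_{n,k_0}$. Choose $N\ge\max\{n,k_0\}$ so that the weights $c_{m,k}$ with $\max\{m,k\}>N$ have sum less than $\gamma/4$.

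Let $W\in\mathcal W(\mathcal K)$. By (6), we may shrink $W$ so that
$$b_{m,k}(x+rh)>b_{m,k}(x)-\gamma/4\qquad(h\in W,\ m<n,\ k\le N).\tag{8}$$
By Lemma 3.1(ii), $x+rW$ contains $x+\delta_n(x)B_E$ for a subspace $E$ of dimension $N^2$. By (7) and Lemma 3.2, this ball is not covered by the families $\mathcal V_{m,j}$ with $n\le m\le N$ and $j\le N$. Hence there is $h\in W$ such that
$$b_{m,k}(x+rh)=1\qquad(n\le m\le N,\ k\le N).$$

In passing from $x$ to $x+rh$, none of these terms of $\varphi$ decreases, and the term indexed by $(n,k_0)$ increases by $\gamma$. The terms in (8) lose at most $\gamma/4$ in total, and so do all the remaining terms. Thus $\varphi(x+rh)\ge\varphi(x)+\gamma/2$.

Since $\gamma$ does not depend on $W$, we have $\varphi^+(x,r)>\varphi(x)$. Finally, $r=8\delta_n(x)\to0$ as $n\to\infty$. ∎

### 3.3 Proof of Theorem 2.5

Let $\sigma>0$, and let $\mathcal E$ be a family of nonempty convex sets whose mutual distances are at least $3\sigma$. We call
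$$w(x)=\min\Big\{\sigma,\ d\big(x,\textstyle\bigcup\mathcal E\big)\Big\}$$
a *well function*. On a ball of radius $\sigma/2$, it either is constant or equals $\min\{\sigma,d(\cdot,E)\}$ for a single $E\in\mathcal E$.

Let $\mathcal K_1$ be the union of $\mathcal K$ and the set of all functions $h\mapsto w(x+th)$ on $B$, where $w$ is a well function, $x\in X$ and $t\in\mathbb R$. This is again a test family. Since $\mathcal W(\mathcal K)\subset\mathcal W(\mathcal K_1)$, property (3) for $\mathcal K_1$ implies property (3) for $\mathcal K$. There are three cases.

**Case 1: $\mathcal K_1$ is separating.** There are $u_1,\dots,u_m\in\mathcal K_1$ and $\varepsilon>0$ such that
$$v=\min_i\,(u_i-u_i(0))$$
is at most $-\varepsilon$ on the unit sphere. Since $v$ is Lipschitz, there is $\eta\in(0,1)$ such that $v(y)\le-\varepsilon/2$ when $1-\eta\le\|y\|\le1$. Put
$$b=\min\{1,\max\{0,1+2v/\varepsilon\}\}\ \text{ on }B,\qquad b=0\ \text{ outside }B.$$
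Then $b$ is Lipschitz and $b(0)=1$.

For a sufficiently small $r_0\le\eta$, every $u_i$ is $r_0$-stable *with respect to $\mathcal K$* at every point of $(1-\eta)B$. If $u_i\in\mathcal K$, this follows from the definition of a test family. If $u_i$ comes from a well function, it follows because, on each ball of a fixed small radius, $u_i$ is the minimum of a constant and a continuous convex function. So $b$ is $r_0$-stable on $(1-\eta)B$. At all other points $b$ takes its minimum value $0$.

Thus $b$ is a stable bump for $\mathcal K$, and Proposition 3.3 applies.

In the remaining cases $\mathcal K_1$ is not separating. From now on, stability and the superscript $+$ refer to $\mathcal K_1$. For a nonempty bounded closed convex set $F$, put $d_F=d(\cdot,F)$ and
$$F'=\{x\in F:\ d_F^+(x,1)=0\}.$$
The function $d_F^+(\cdot,1)$ is an upper limit, along a filter base, of nonnegative convex 1-Lipschitz functions. It therefore has the same three properties, and $F'$ is closed and convex.

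**Case 2: $F'=F$ for some such $F$.** After a translation, assume that $0\in F$. The Lipschitz property gives $d_F^+(x,1)\le d_F(x)$ for every $x\in X$. Hence $\max\{0,1-d_F\}$ is a stable bump for $\mathcal K_1$. Proposition 3.3 applies to $\mathcal K_1$.

**Case 3: $F'\ne F$ for every such $F$.** Fix a positive integer $m$. We define a transfinite sequence of closed convex sets, starting with $F_0=mB$. If $F_\alpha\neq\emptyset$, the separation theorem gives a unit functional $\xi_\alpha$ and a number $a_\alpha$ such that
$$\xi_\alpha\le a_\alpha\ \text{ on }F_\alpha',\qquad \sup_{F_\alpha}\xi_\alpha>a_\alpha.$$
Put $F_{\alpha+1}=F_\alpha\cap\{\xi_\alpha\le a_\alpha\}$, and take intersections at limit ordinals. The sets decrease strictly, so the process reaches the empty set.

For $j\ge1$, consider the convex sets
$$E_{\alpha,j}=F_\alpha\cap\{\xi_\alpha\ge a_\alpha+1/j\}.$$
If $\alpha<\alpha'$, then $E_{\alpha',j}\subset F_{\alpha+1}$, so $E_{\alpha,j}$ and $E_{\alpha',j}$ are at distance at least $1/j$. Let $w_{m,j}$ be the well function of the nonempty sets $E_{\alpha,j}$, with $\sigma=1/(3j)$. We claim that for every $x\in mB$ there is $j$ such that
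$$w_{m,j}^+(x,1)>0=w_{m,j}(x).\tag{9}$$

There is $\alpha$ with $x\in F_\alpha\setminus F_{\alpha+1}$. Then $x\notin F_\alpha'$, and $x\in E:=E_{\alpha,j}$ for some $j$. Choose
$$0<\gamma<\min\{1/(3j),\ d_{F_\alpha}^+(x,1)\}.$$
Given $W\in\mathcal W(\mathcal K_1)$, take $W'$ as in Lemma 3.1(i). Some $h\in W'$ satisfies $d(x+h,E)\ge d_{F_\alpha}(x+h)>\gamma$. Hence $d(x+th,E)=\gamma$ for some $t\in(0,1)$. The other sets $E_{\alpha',j}$ are at distance at least $1/j-\gamma>\gamma$ from $x+th$. Therefore $w_{m,j}(x+th)=\gamma$, and $th\in W$. This proves (9).

Now put
$$\varphi(x)=\sum_{n,m,j\ge1}4^{-n}2^{-m-j}\,w_{m,j}(2^nx).$$
The series converges uniformly, and $\varphi$ is bounded and Lipschitz. By the definition of $\mathcal K_1$, every term is $r$-stable at every point, for every $r$. The same is then true of every subseries.

Given $x$ and $n$, apply (9) at $2^nx$ with $m\ge2^n\|x\|$. It gives a term $\psi$ of the series with $\psi^+(x,2^{-n})>\psi(x)$. Since $\varphi-\psi$ is $2^{-n}$-stable at $x$, we obtain $\varphi^+(x,2^{-n})>\varphi(x)$. As $n$ is arbitrary, (3) follows. ∎

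### 3.4 Proof of Theorem 2.6

Let $p=1+s$. For $K>0$, define $\varphi_0=\|\cdot\|$ and
$$\varphi_{k+1}(x)=\sup_{h\in X}\Big\{\tfrac12\big(\varphi_k(x+h)+\varphi_k(x-h)\big)-K\|h\|^p\Big\}.\tag{10}$$
These functions are finite, even, convex and 1-Lipschitz, and they are nondecreasing in $k$.

**Step 1: $\varphi_k(0)\to\infty$.** Suppose otherwise. Then the $\varphi_k$ converge pointwise to a finite function $\varphi_\infty\ge\|\cdot\|$. By (10), the function $\psi=\varphi_\infty-\varphi_\infty(0)$ satisfies $\Delta_h\psi(x)\le2K\|h\|^p$ for all $x$ and $h$. The set $\{\psi\le1\}$ is the unit ball of an equivalent norm $|\cdot|$ and lies in $RB$ for some $R$.

Let $|x|=1$, so that $\psi(x)=1$, and let $\xi$ be a subgradient of $\psi$ at $x$. Then $\|\xi\|\le1\le\langle\xi,x\rangle$. For $z\in\ker\xi$ we have $\psi(x-z)\ge1$, and hence $\psi(x+z)\le1+2K\|z\|^p$. Since $\psi$ is convex and $\psi(0)=0$, this gives
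$$|x+z|\le1+2K\|z\|^p.$$
If $\|h\|\le1/2$, write $h=tx+z$ with $z\in\ker\xi$. Then $|t|\le\|h\|$ and $\|z\|\le(1+R)\|h\|$, and
$$|x\pm h|=(1\pm t)\Big|x\pm\frac z{1\pm t}\Big|\le1\pm t+4K\|z\|^p.$$
Adding the two inequalities gives the estimate of Definition 2.3 for $\|h\|\le1/2$. For larger $h$ that estimate follows from the triangle inequality. Thus $X$ is $H(s)$-smoothable, contrary to the hypothesis.

**Step 2: large second differences on a ball.** Given $n$, take $K=n2^n$ and choose $N$ with $\varphi_N(0)>2n$. Let $\|x\|\le n$. Then $\varphi_N(x)>\varphi_0(x)$, so there is $k<N$ with
$$\varphi_k(x)<\varphi_{k+1}(x)=\varphi_N(x).$$
Let $(h_i)$ be a maximizing sequence in (10). The expression being maximized is at most $\varphi_k(x)+\|h\|$, so $\liminf\|h_i\|>0$. Since $\varphi_N\ge\varphi_k$,
$$\tfrac12\Delta_{h_i}\varphi_N(x)\ge K\|h_i\|^p-o(1).$$
Put $\Phi_n=\varphi_N-\varphi_N(0)$. We have shown that for every $x\in nB$ there is $h\ne0$ with $\Delta_h\Phi_n(x)\ge n2^n\|h\|^p$.

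**Step 3: summation.** The function $\Phi=\sum2^{-n}\Phi_n$ is convex and 1-Lipschitz. Second differences of convex functions are nonnegative, so $\sup_{h\ne0}\Delta_h\Phi(x)/\|h\|^p=\infty$ for every $x$. Since $\Delta_h\Phi(x)\le2\|h\|$, this quotient is bounded outside each neighborhood of $h=0$. The theorem follows. ∎

### 3.5 (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (a)

Suppose that $X$ is not $\beta$-smoothable. We show that (b) and (c) both fail.

**1. Bornologies.** Let $\mathcal K$ consist of the Lipschitz functions on $B$ that are $\beta$-smooth on its interior. This is a test family.

Suppose that a set (2) misses the unit sphere. Choose a Lipschitz $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $(-\infty,-\varepsilon/2]$. The product $\prod_i\chi(u_i-u_i(0))$ equals $1$ at the origin and vanishes within a fixed distance of the sphere. Extended by zero, it is a Lipschitz $\beta$-smooth bump, which is impossible. Thus $\mathcal K$ is not separating, and Theorem 2.5 provides $\varphi$.

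Suppose that $-\varphi-g$ has a local minimum at $x$, where $g$ is Lipschitz and $\beta$-smooth near $x$. For small $r$, the function $u(h)=g(x+rh)$ belongs to $\mathcal K$, and
$$\varphi(x+rh)-\varphi(x)\le u(0)-u(h)\qquad(h\in B).$$
Hence $\varphi^+(x,r)\le\varphi(x)$, contradicting (3). So $D_\beta(-\varphi)$ is empty everywhere, and (b) fails.

By (3), $\varphi$ is not constant. Choose $c$ with $\inf\varphi<c<\sup\varphi$, and put $S=\{\varphi\ge c\}$. Suppose that $S$ has a nonzero $\beta$-normal at $x$. Then there are $r>0$ and a function $g$, Lipschitz and $\beta$-smooth on a neighborhood of $x+2rB$, such that
$$\nabla g(x)\ne0,\qquad g\le g(x)\ \text{ on }S\cap(x+2rB).$$
Take $0<\gamma<\varphi^+(x,r)-\varphi(x)$. Since $\nabla g(x)\ne0$, there is $z$ with $g(z)>g(x)$ and $\|z-x\|\le\min\{r,\gamma/\operatorname{Lip}(\varphi)\}$. The set
$$W=\{h\in B:\ g(z+rh)>g(x)\}$$
belongs to $\mathcal W(\mathcal K)$. It therefore contains some $h$ with $\varphi(x+rh)>\varphi(x)+\gamma$. Then $\varphi(z+rh)>\varphi(x)\ge c$, so $z+rh\in S\cap(x+2rB)$. This contradicts $g(z+rh)>g(x)$, and (c) fails.

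**2. The Hölder case.** Let $\Phi$ be given by Theorem 2.6. The function $f=-\arctan\Phi$ is bounded and Lipschitz. Suppose that $g\le f$ near $x$, with equality at $x$, and that $g$ satisfies (1). Then $\tan(-g)$ also satisfies (1) and touches $\Phi$ from above at $x$. This gives $\Delta_h\Phi(x)=O(\|h\|^{1+s})$, a contradiction. So (b) fails.

For (c), write $X=X_0\oplus\mathbb R$. The hyperplane $X_0$ is not $H(s)$-smoothable, since otherwise $X$ would be. Apply Theorem 2.6 on $X_0$ and put $S=\{(y,t):t\ge-\Phi(y)\}$. If $(\xi,-\lambda)$ is an $H(s)$-normal to $S$ at $(y,t)$, then
$$\langle\xi,h\rangle-\lambda\tau\le C(\|h\|+|\tau|)^{1+s}$$
for all small $(h,\tau)$ with $(y+h,t+\tau)\in S$. Taking $h=0$ and $\tau>0$ gives $\lambda\ge0$. Taking $\tau=\Phi(y)-\Phi(y+h)$ gives
$$\langle\xi,h\rangle+\lambda\big(\Phi(y+h)-\Phi(y)\big)\le C'\|h\|^{1+s}$$
for small $h$. Adding the inequalities for $h$ and $-h$ and using Theorem 2.6, we find $\lambda=0$. Then $\xi=0$ as well, and (c) fails. ∎

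### 3.6 The remaining implications

Clearly (i) implies (d)–(h).

Let $f$ be bounded and Lipschitz. Each of (d), (e) and (f), applied to the pair $f,-f$, produces a subderivative of $f$. So does (g), with $Y=\{x\}$ and $r=-1$. Thus each of these conditions implies (b).

If $x$ is a boundary point of a closed set $S$, then the pair $S,\{x\}$ satisfies the hypothesis of the extremal principle. Taking $\varepsilon<1$ shows that (h) implies (c).

It remains to prove (a) $\Rightarrow$ (i). For bornologies this is [18, Theorem 2.9]. We give the standard argument in a form that also covers the Hölder case. Powers of a $\beta$-smoothable space are $\beta$-smoothable, and (e) implies (d). By Zhu's theorem, it therefore suffices to prove (e) on every $\beta$-smoothable space.

For a bornology, let $\mathcal G$ be the Banach space of bounded Lipschitz $\beta$-smooth functions, with norm $\|g\|_\infty+\|\nabla g\|_\infty$. For $H(s)$, require also that $\nabla g$ be globally $s$-Hölder, and add its Hölder seminorm to the norm. In both cases $\mathcal G$ contains a function $b$ with $0\le b\le1=b(0)$ that vanishes outside $B$. In the Hölder case one takes a smooth cutoff of the norm in Definition 2.3, whose derivative is $s$-Hölder on the sphere [5, Section IV.5].

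The corresponding space of functions on $X^N$ also contains a bump. By the Deville–Godefroy–Zizler principle [5, Section I.2], every proper lsc function on $X^N$ that is bounded below attains its minimum after the addition of an arbitrarily small member of that space.

Let $f_n$, $x$, $\eta$ and $\varepsilon$ be as in the local fuzzy sum rule, and put $\mu=\sum f_n(x)$. Decreasing $\eta$ preserves the hypothesis. We may thus assume that $\eta<\varepsilon$ and that $f_n>f_n(x)-\varepsilon/(2N)$ on $x+\eta B$. Choose $\delta\in(0,\varepsilon)$ with $2\delta\operatorname{Lip}(b)/\eta<\varepsilon/2$. Then choose $\theta\in(0,\eta/2)$ so that
$$\sum f_n(y_n)>\mu-\delta/2\quad\text{whenever }y_n\in x+\eta B\text{ and }\|y_n-y_1\|\le\theta\text{ for all }n.\tag{11}$$
On $(x+\eta B)^N$ define
$$F(y)=\sum_nf_n(y_n)+\delta\Big(1-b\Big(\frac{2(y_1-x)}\eta\Big)\Big)+\varepsilon\sum_n\Big(1-b\Big(\frac{y_n-y_1}\theta\Big)\Big),$$
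and let $F=+\infty$ elsewhere. Choose a perturbation $g$ with $\|g\|_\infty<\delta/4$ and $\operatorname{Lip}(g)<\varepsilon/(2N)$ such that $F+g$ has a minimizer $(x_1,\dots,x_N)$. Since $F(x,\dots,x)=\mu$, we have $F(x_1,\dots,x_N)<\mu+\delta/2$.

The bound $\sum f_n(x_n)>\mu-\varepsilon/2$ now forces $\|x_n-x_1\|\le\theta$ for all $n$. Then (11) forces $\|x_1-x\|\le\eta/2$. Hence every $x_n$ is interior to $x+\eta B$. The lower bounds on the $f_n$, together with $\sum f_n(x_n)<\mu+\varepsilon/2$, give $|f_n(x_n)-f_n(x)|<\varepsilon$.

Let $-x_n^*$ be the $n$th partial derivative of the smooth part of $F+g$ at the minimizer. Then $x_n^*\in D_\beta f_n(x_n)$. The contributions of the last sum in $F$ cancel in $\sum x_n^*$, so
$$\Big\|\sum x_n^*\Big\|\le\frac{2\delta\operatorname{Lip}(b)}\eta+N\operatorname{Lip}(g)<\varepsilon.$$
This proves (e) and completes the proof of Theorem 2.1. ∎

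## References

[1] R. Bonic and J. Frampton, Smooth functions on Banach manifolds, *J. Math. Mech.* 15 (1966), 877–898.

[2] J. M. Borwein and A. D. Ioffe, Proximal analysis in smooth spaces, *Set-Valued Anal.* 4 (1996), 1–24.

[3] J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* 303 (1987), 517–527.

[4] J. M. Borwein and Q. J. Zhu, Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity, *SIAM J. Control Optim.* 34 (1996), 1568–1591.

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[6] R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.* 111 (1993), 197–212.

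[7] M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, *Proc. London Math. Soc.* 51 (1985), 113–126.

[8] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[9] M. Fabian and B. S. Mordukhovich, Nonsmooth characterizations of Asplund spaces and smooth variational principles, *Set-Valued Anal.* 6 (1998), 381–406.

[10] R. Haydon, Trees in renorming theory, *Proc. London Math. Soc.* 78 (1999), 541–584.

[11] A. D. Ioffe, Fuzzy principles and characterization of trustworthiness, *Set-Valued Anal.* 6 (1998), 265–276.

[12] F. Jules and M. Lassonde, Dense subdifferentiability and trustworthiness for arbitrary subdifferentials, *Serdica Math. J.* 36 (2010), 387–402.

[13] M. Lassonde, First-order rules for nonsmooth constrained optimization, *Nonlinear Anal.* 44 (2001), 1031–1056.

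[14] D. Montgomery, Non-separable metric spaces, *Fund. Math.* 25 (1935), 527–533.

[15] B. S. Mordukhovich and Y. Shao, Extremal characterizations of Asplund spaces, *Proc. Amer. Math. Soc.* 124 (1996), 197–205.

[16] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* 20 (1975), 326–350.

[17] A. H. Stone, Paracompactness and product spaces, *Bull. Amer. Math. Soc.* 54 (1948), 977–982.

[18] Q. J. Zhu, The equivalence of several basic theorems for subdifferentials, *Set-Valued Anal.* 6 (1998), 171–185.

[19] Q. J. Zhu, Clarke–Ledyaev mean value inequalities in smooth Banach spaces, *Nonlinear Anal.* 32 (1998), 315–324.
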